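\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand\mc\mathcal
\newcommand\bbN{\mathbb N}
\newcommand\thr{\mathrm{thr}}
\newcommand\ev{\mathrm{ev}}
\newcommand\LTLU{\mathbin{\mathcal U}}
\let\emptyset\varnothing

\title{Translating LDL and Weak Alternating Automata\\ to Parity and COCOA with $2^{O(2^n)}$ States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every omega-regular language has a canonical chain of co-B\"uchi automata (COCOA).
Ehlers and Khalimov compute this chain from a weak alternating automaton with $n$ states, or from a formula of linear dynamic logic (LDL) of size $n$, in time $2^{2^{O(n)}}$.
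The best explicit bound known to us for weak alternating automata is $2^{O(n3^n)}$.
It comes from the constructions of Miyano--Hayashi and Safra.

We lower the bound to $2^{O(2^n)}$.
Our procedure builds the COCOA, and also a deterministic parity automaton, with at most $2^{2^{n+5}}$ states.
Its running time is $2^{O(2^n)}$ times a polynomial in the input length and the alphabet size.
For LDL, $n$ only has to count the letter-consuming steps of the formula.
The state bound is optimal up to the additive constant in the top exponent.
For formulas, this follows from a classical argument.
For weak alternating automata over unrestricted alphabets, we prove a new lower bound of $2^{2^{n-4}}$, which holds for a single COCOA level and for deterministic Muller automata.
For weak alternating automata with only $2^{O(n)}$ letters, a gap between $2^{\Omega(2^n/\sqrt n)}$ and $2^{O(2^n)}$ remains.
\end{abstract}

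\section{Introduction}

A canonical form is useful to the extent that one can afford to compute it.
For omega-regular languages, Ehlers and Schewe~\cite{ES22} obtained such a form by assigning to each word a \emph{natural color}.
The words of color at least $i$ form a co-B\"uchi language, which has a canonical minimal history-deterministic automaton~\cite{AK22}.
The list of these automata is the \emph{COCOA} of the language.

Specifications, on the other hand, tend to be written in linear temporal logic (LTL) or in its extension LDL~\cite{DV13}.
Both logics translate into weak alternating automata with linearly many states~\cite{FZ17}.
The main theorem of Ehlers and Khalimov~\cite{EK26} says that the COCOA of a weak alternating automaton with $n$ states can be computed in time $2^{2^{O(n)}}$, provided that the alphabet and the transition formulas have size $2^{O(n)}$.
They obtain the same bound for deterministic parity automata (DPA) and limit-deterministic B\"uchi automata (LDBA).

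A bound of this form leaves a lot of room, since any change of the hidden constant changes the cost superpolynomially.
The counting argument in~\cite{EK26} gives $2^{O(9^n)}$ states.
The older route builds a B\"uchi automaton with $3^n$ states~\cite{MH84} and determinizes it~\cite{Safra88,Pit07}, which gives $2^{O(n3^n)}$.
The known lower bounds count suffix languages.
They cannot exceed $2^{O(2^n/\sqrt n)}$, because every suffix language is described by a monotone Boolean function of the $n$ states~\cite{Kle69}.
So we ask: \emph{what is the true cost of the translation?}

In this paper we show that, as a function of $n$, the worst-case number of states is $2^{\Theta(2^n)}$, both for COCOA and for DPA.
This determines it up to a polynomial.
The results are as follows.
\begin{itemize}
\item For a weak alternating automaton with $n$ states, or an LDL formula with $n$ steps, we build the COCOA, a DPA, and an LDBA with at most $2^{2^{n+5}}$ states each.
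The time is $2^{O(2^n)}$ times a polynomial in the input length and the alphabet size (Theorems~\ref{thm:dpa} and~\ref{thm:cocoa}).
\item For every $n\ge4$, there is a weak alternating automaton with $n$ states for which one COCOA level, and every equivalent deterministic Muller automaton, has at least $2^{2^{n-4}}$ states (Theorem~\ref{thm:lower}).
Its alphabet is doubly exponential.
\end{itemize}
With $2^{O(n)}$ letters, classical examples give $2^{2^{n-2}}$ states for formulas and $2^{\Omega(2^n/\sqrt n)}$ for weak alternating automata (Proposition~\ref{prop:classical}).
Hence, in the setting of~\cite{EK26}, the top exponent $O(n)$ becomes $n\pm O(1)$ for formulas with $n$ steps, and lies between $n-\frac12\log n-O(1)$ and $n+O(1)$ for automata.
The ideas are outlined next.

\paragraph*{LDL$\,\to\,$DPA}
The set of states that accept the current suffix evolves deterministically from right to left.
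Within one block of a weak automaton, the correct sequence of sets is the greatest or the least sequence consistent with this evolution.
We design a deterministic machine, the \emph{tracker}, that reads from left to right and evaluates a parity condition with $d$ colors along this extremal sequence.
It needs only $O(\log d)$ bits for each subset of the block.
We nest one layer of trackers per block.
The costs of the layers add up to $2^n$ times a convergent series.

\paragraph*{LDL$\,\to\,$COCOA and LDL$\,\to\,$LDBA}
Both are obtained from the DPA by known polynomial-time conversions, which preserve bounds of the form $2^{O(2^n)}$.

\paragraph*{Lower bound}
Our hard language has a single suffix language.
A word can have a high natural color only if it admits many consistent sequences of state sets.
To detect that two of these sequences merge, an automaton has to remember one bit for every odd-size subset of a block with $n-2$ states.

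\paragraph*{Paper structure.}
Section~\ref{sec:prelims} fixes notation and states the two published results on which the proofs rely.
Section~\ref{sec:dpa} constructs the DPA.
Section~\ref{sec:cocoa} derives the COCOA and the LDBA and proves the lower bounds.
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelims}

Positions in words start at $0$, and logarithms are binary.
We write $f\circ g$ for $x\mapsto f(g(x))$.

\subsection{Weak alternating automata and LDL}

A \emph{weak alternating automaton} $\mc A=(\Sigma,Q,q_0,\delta,F)$ assigns to each state $q$ and letter $a$ a positive Boolean formula $\delta(q,a)$ over $Q$.
We allow the constants true and false; two extra sink states would eliminate them.
The states are partitioned into nonempty \emph{blocks} $B_1,\dots,B_s$.
Each block is accepting (contained in $F$) or rejecting (disjoint from $F$).
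For $q\in B_j$, the formula $\delta(q,a)$ mentions only states of $Q_j=B_1\cup\dots\cup B_j$.
Acceptance is defined by the usual game, in which Eve resolves disjunctions and Adam resolves conjunctions.
Eve wins a play that reaches true or eventually stays in an accepting block.

Formulas and path expressions of \emph{LDL} over propositions $\mathit{AP}$ are given by
\[
\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle r\rangle\varphi,
\qquad
r::=\gamma\mid\varphi?\mid r+r\mid r;r\mid r^*,
\]
where the \emph{guard} $\gamma$ is a propositional formula.
They are interpreted on infinite words over $\Sigma=2^{\mathit{AP}}$.
A guard consumes one letter that satisfies it.
A \emph{test} $\varphi?$ consumes nothing and requires $\varphi$ at the current position.
The formula $\langle r\rangle\psi$ holds at $t$ if $r$ matches the word from $t$ to some $u\ge t$ at which $\psi$ holds.

The \emph{steps} of $\langle r\rangle\psi$ are the occurrences of guards in $r$ outside of tests.
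The \emph{number of steps of $\varphi$} is the total over its distinct subformulas of the form $\langle r\rangle\psi$, including those inside tests.
It is at most $|\varphi|$.
Since $\mathsf X\psi=\langle\mathit{true}\rangle\psi$ and $\chi\LTLU\psi=\langle(\chi?;\mathit{true})^*\rangle\psi$, an LTL formula has one step per distinct temporal subformula.

Throughout, $n$ is the number of states of the input automaton or the number of steps of the input formula, and $\ell$ is the length of the input plus $|\Sigma|$.

\subsection{Deterministic and history-deterministic automata}

A \emph{tDPA} is a complete deterministic automaton whose transitions carry colors from $\bbN$.
It accepts a word if the least color seen infinitely often is even.
A \emph{deterministic Muller automaton} is a complete deterministic automaton whose verdict depends only on the set of transitions taken infinitely often.
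This covers parity, Rabin, and Streett conditions, on states or on transitions.
An \emph{LDBA} is a nondeterministic B\"uchi automaton whose accepting transitions all lie in a deterministic part that cannot be left.

A \emph{tNCA} is a nondeterministic automaton whose transitions are accepting or rejecting.
A run is accepting if it takes finitely many rejecting transitions.
The automaton is \emph{history-deterministic} (an HD-tNCA) if some strategy that sees only the prefix read so far produces an accepting run on every accepted word.

\begin{fact}[\cite{AK22}]\label{fact:canonical}
Every language of a tNCA has a canonical HD-tNCA, which has the least number of states among its HD-tNCAs.
All its states are reachable, and each state has at most one accepting transition per letter.
\end{fact}

\subsection{Canonical chain representation (COCOA)}

Fix an omega-regular language $L$.
The \emph{suffix language} of a finite word $u$ is $\{w\mid uw\in L\}$.
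Let $w=a_0a_1\ldots$, and let $J\subseteq\bbN$ be infinite.
An \emph{injection into $w$ at $J$} is a word obtained by inserting, for each $t\in J$, a finite word $v_t$ directly before $a_t$, where $a_0\ldots a_{t-1}$ and $a_0\ldots a_{t-1}v_t$ have the same suffix language.
Following~\cite{ES22,EK26}, let $L^0=\Sigma^\omega$.
For $i\ge1$, let $L^i$ consist of the words $w\in L^{i-1}$ such that, for every infinite $J$, some injection $w'$ into $w$ at $J$ satisfies
\[
w'\in L^{i-1}\qquad\text{and}\qquad(w'\in L\iff i\text{ is even}).
\]
The \emph{COCOA} of $L$ is the list of canonical HD-tNCAs $\mc A^1,\mc A^2,\ldots$ for the nonempty languages among $L^1,L^2,\ldots$.
These automata are its \emph{levels}.

\begin{fact}[\cite{ES22}; see also \cite{Ehl26}]\label{fact:dpa-to-cocoa}
Given a tDPA with $m$ states and colors in $\{0,\dots,d-1\}$, the COCOA of its language can be computed in time polynomial in $m$, $d$, and $|\Sigma|$.
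It has at most $d$ levels, each with at most $m$ states.
\end{fact}

\section{Translating LDL into tDPA}\label{sec:dpa}

We first express both kinds of input as systems of backward equations, with one group of equations per block.
We then build the tracker, which handles a single block.
Finally, we nest the trackers and count the states.

\subsection{Threads and stratified systems}

Let $P$ be a finite partially ordered set with a greatest element $\top$, and let $f_0,f_1,\ldots$ be monotone maps from $P$ to $P$.
For $t\le u$, write $f_{t,u}=f_t\circ\dots\circ f_{u-1}$.
A \emph{thread} is a sequence $x_0x_1\ldots$ with $x_t=f_t(x_{t+1})$ for all $t$.

\begin{lemma}\label{lem:threads}
\begin{enumerate}
\item[(a)] For every $t$ and all sufficiently large $u$, the image of $f_{t,u}$ is the set of values that threads take at position $t$.
\item[(b)] There is a pointwise greatest thread $x^\star$. For every $t$ and all sufficiently large $u$, we have $x^\star_t=f_{t,u}(\top)$.
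\item[(c)] Two distinct threads differ at all sufficiently late positions. In particular, there are at most $|P|$ threads.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The image of $f_{t,u}$ shrinks as $u$ grows, so it stabilizes at a set $V_t$.
This set contains all thread values at $t$.
We have $f_t(V_{t+1})=V_t$, so each element of $V_t$ extends to a thread: apply the maps to go left, and choose preimages to go right.

(b) By monotonicity, $f_{t,u+1}(\top)\le f_{t,u}(\top)$.
Thus these values stabilize at some $x^\star_t$, and $x_t^\star=f_t(x^\star_{t+1})$.
Every thread satisfies $x_t=f_{t,u}(x_u)\le f_{t,u}(\top)$.

(c) Threads that agree at a position agree at all earlier positions.
\end{proof}

\begin{definition}[stratified system]
A \emph{stratified system} over $\Sigma$ has a set $Q$ of variables, partitioned into nonempty blocks $B_1,\dots,B_s$, each declared accepting or rejecting.
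Let $Q_j=B_1\cup\dots\cup B_j$.
For every letter $a$, the system has a set $I_a\subseteq2^Q$ and a map $\Phi_a:2^Q\to2^Q$.
We require that $\Phi_a(X)\cap B_j$ depends only on $X\cap Q_j$, and that it is monotone in $X\cap B_j$ when $X\cap Q_{j-1}$ is fixed.

Let $P_j$ be $2^{B_j}$, ordered by $\subseteq$ if $B_j$ is accepting and by $\supseteq$ otherwise.
For $Y\subseteq Q_{j-1}$, the map
\[
f^j_{a,Y}:P_j\to P_j,\qquad x\mapsto\Phi_a(Y\cup x)\cap B_j
\]
is monotone.
The \emph{valuation} $T_0T_1\ldots\in(2^Q)^\omega$ of a word $a_0a_1\ldots$ is defined block by block: $(T_t\cap B_j)_t$ is the greatest thread in $P_j$ of the maps $f_t=f^j_{a_t,\,T_{t+1}\cap Q_{j-1}}$.
The word is \emph{accepted} if $T_1\in I_{a_0}$.
\end{definition}

A block need not depend monotonically on lower blocks.
For this reason, negation in formulas costs no variables.

\begin{lemma}\label{lem:system}
A weak alternating automaton with $n$ states, or an LDL formula with $n$ steps, can be turned into an equivalent stratified system with $n$ variables in time $2^{O(n)}\ell^{O(1)}$.
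\end{lemma}

\begin{proof}
\emph{Automata.}
Keep the states and the blocks.
Let $\Phi_a(X)=\{q\mid X\models\delta(q,a)\}$ and $I_a=\{X\mid X\models\delta(q_0,a)\}$.
Given a word, let $T_t$ be the set of states from which Eve wins at position $t$.
A play starting in $B_j$ reaches a constant, or reaches a lower block, where the winner is given by $T$, or stays in $B_j$ forever.
So on $B_j$ Eve plays a safety game if the block is accepting, and a reachability game otherwise.
Her winning region is the $\subseteq$-greatest, respectively $\subseteq$-least, solution of the equations $x_t=f^j_{a_t,T_{t+1}\cap Q_{j-1}}(x_{t+1})$.
Hence $T$ is the valuation.
Finally, $q_0\in T_0$ if and only if $T_1\in I_{a_0}$.

\emph{Formulas.}
For each distinct subformula $\theta=\langle r\rangle\psi$, take the standard $\epsilon$-automaton for $r$, with one initial and one final node.
Its edges are labelled by $\epsilon$, tests, and guards, and each step of $\theta$ labels exactly one edge.
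The guard edges form a rejecting block $B_\theta$.
Order the blocks so that proper subformulas come first, and discard empty blocks.

For a letter $a$ and a set $X$ of variables, we define a truth value $\ev(\chi,a,X)$ by induction on the subformula $\chi$.
Propositions are evaluated in $a$, and Boolean connectives as usual.
For $\theta=\langle r\rangle\psi$, an edge is \emph{free} if it is labelled by $\epsilon$ or by a test $\chi?$ with $\ev(\chi,a,X)$ true.
A node is \emph{$(a,X)$-good} if a possibly empty path of free edges leads from it
\begin{itemize}
\item to the final node, and $\ev(\psi,a,X)$ is true, or
\item to the source of an edge in $X\cap B_\theta$ whose guard is satisfied by $a$.
\end{itemize}
Let $\ev(\theta,a,X)$ be true if the initial node is good.
Let $\Phi_a(X)$ be the set of guard edges with a good target, and let $I_a=\{X\mid\ev(\varphi,a,X)\}$.
The values of $\psi$ and of the tests in $r$ depend only on blocks below $B_\theta$, so this is a stratified system.
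Its tables are computed by graph searches.

Fix a word.
A node of the automaton for $\theta$ \emph{succeeds at $t$} if some path from it to the final node matches the word from $t$ to a position where $\psi$ holds.
Let $T_t$ be the set of guard edges whose target succeeds at $t$.
Split a matching path at its first guard edge, if it has one.
Induction on subformulas then shows that a node succeeds at $t$ exactly if it is $(a_t,T_{t+1})$-good, and that $\chi$ holds at $t$ exactly if $\ev(\chi,a_t,T_{t+1})$ is true.
Thus $(T_t\cap B_\theta)_t$ is a thread of the maps determined by the lower blocks of $T$.
If $x$ is any thread of these maps, then every edge in $T_t\cap B_\theta$ belongs to $x_t$, by induction on the number of letters consumed by the matching path.
So $T$ is the valuation, and $\varphi$ holds at $0$ if and only if $T_1\in I_{a_0}$.
\end{proof}

\subsection{Tracking the greatest thread}

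Fix a finite partially ordered set $P$ with a greatest element $\top$.
Let $h$ be the largest number of elements in a chain of $P$, and let $D=\{0,\dots,d-1\}$.
An \emph{instruction} is a pair $(f,\pi)$ of a monotone map $f:P\to P$ and an arbitrary map $\pi:P\to D$.
Given instructions $(f_t,\pi_t)_{t\ge0}$ with greatest thread $x^\star$, we want to determine $\liminf_t\pi_t(x^\star_{t+1})$.

We first give the intuition.
The current value of $x^\star$ is unknown, but each candidate $x\in P$ has a unique past.
We label each candidate with the least color that its past saw during some finished interval of time.
When all candidates carry the same label, we can report it and turn to the next interval.
If they disagree forever, then the greatest thread lies above two candidates with different labels.
So, while waiting, we start the same process on the candidates that have this property.
Each such restriction discards the minimal candidates, so at most $h$ processes are needed.

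A \emph{configuration} consists of $h$ \emph{registers} $(\lambda_i,\alpha_i)$, $1\le i\le h$.
The \emph{label} $\lambda_i$ and the \emph{accumulator} $\alpha_i$ are maps $P\to D$.
The \emph{zones} of the configuration are $U_1=P$ and, for $1\le i\le h$,
\[
U_{i+1}=\big\{x\in P\;\big|\;\lambda_i\text{ takes at least two values on }\{y\in U_i\mid y\le x\}\big\}.
\]
Every zone is upward closed, and every element of $U_{i+1}$ lies strictly above some element of $U_i$.
Hence $U_1\supseteq U_2\supseteq\dots\supseteq U_{h+1}=\emptyset$.
The \emph{depth} of the configuration is the largest $k$ with $U_k\ne\emptyset$.
Since $\top\in U_k\setminus U_{k+1}$, the label $\lambda_k$ is constant on $U_k$.

\begin{definition}[tracker]\label{def:tracker}
The tracker for $(P,d)$ starts in the configuration in which all maps are constantly $d-1$.
It processes an instruction $(f,\pi)$ as follows.
\begin{enumerate}
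\item \emph{Advance.} For all $i$ and $x$, let
$\lambda'_i(x)=\lambda_i(f(x))$ and $\alpha'_i(x)=\min\big(\alpha_i(f(x)),\pi(x)\big)$.
Let $U'_i$ be the zones and $k$ the depth of this configuration. We call $k$ the \emph{depth of the move}.
\item \emph{Report.} Output the color $(k-1)d+\lambda'_k(\top)\in\{0,\dots,hd-1\}$.
\item \emph{Refresh.} The next configuration has $(\lambda''_i,\alpha''_i)=(\lambda'_i,\alpha'_i)$ for $i<k$.
For $i\ge k$, it has $\lambda''_i=\alpha'_k$, and $\alpha''_i$ is constantly $d-1$.
\end{enumerate}
\end{definition}

\begin{example}
Let $P=\{0<1\}$ and $d=2$, and repeat the instruction in which $f$ is the identity and $\pi(x)=x$.
The first move has depth $1$ and sets both labels to $\pi$.
From then on $U_2=\{1\}$, and every move outputs $2+\pi(1)=3$.
This reflects the color $1$ of the greatest thread $1^\omega$.
Now suppose that an instruction arrives whose map is constantly $0$.
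It reveals that the greatest thread has been $0$ so far.
The label $\lambda'_1$ becomes constantly $0$, and the tracker outputs $0$.
\end{example}

\begin{lemma}\label{lem:zones}
In every move, $f(U'_i)\subseteq U_i$ for all $i$.
If the move has depth $k$, the zones of the next configuration satisfy $U''_i=U'_i$ for $i\le k$.
\end{lemma}

\begin{proof}
The first claim is trivial for $i=1$.
If $x\in U'_{i+1}$, there are $y,z\le x$ in $U'_i$ with $\lambda_i(f(y))\ne\lambda_i(f(z))$.
The elements $f(y)$ and $f(z)$ lie in $U_i$ by induction, and below $f(x)$ by monotonicity.
So $f(x)\in U_{i+1}$.
The second claim holds because zone $i$ depends only on the labels with index less than $i$.
\end{proof}

\begin{lemma}\label{lem:tracker-correct}
On any sequence of instructions, the least color that the tracker outputs infinitely often is congruent to $\liminf_t\pi_t(x^\star_{t+1})$ modulo $d$.
\end{lemma}

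\begin{proof}
Let $k$ be the least depth that infinitely many moves have.
Choose $t_0$ such that all moves $t\ge t_0$ have depth at least $k$.
Let $U(t)$ be zone $k$ of the configuration before move $t$.

\smallskip\noindent
\emph{Claim: $x^\star_t\in U(t)$ for all $t\ge t_0$.}
By Lemma~\ref{lem:zones}, for $t\ge t_0$ the set $U(t+1)$ equals the zone $U'_k$ of move $t$.
Therefore it contains $\top$, and $f_t(U(t+1))\subseteq U(t)$.
It follows that $f_{t,u}(\top)\in U(t)$ for all $u>t$.
Lemma~\ref{lem:threads}(b) gives the claim.

\smallskip
Let $t_1<t_2<\ldots$ be the moves of depth exactly $k$ from $t_0$ on, and put
\[
c_j=\min\{\pi_t(x^\star_{t+1})\mid t_j<t\le t_{j+1}\}\qquad(j\ge1).
\]
From $t_0$ on, register $k$ is refreshed exactly in these moves.
We follow its values along $x^\star$.
Move $t_j$ resets the accumulator to $d-1$.
Hence, in move $t_{j+1}$, we have $\alpha'_k(x^\star_{t_{j+1}+1})=c_j$.
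This value becomes the label, and the label is passed on unchanged along the thread.
Thus, in move $t_{j+2}$, we have $\lambda'_k(x^\star_{t_{j+2}+1})=c_j$.
By the claim, $x^\star_{t_{j+2}+1}$ lies in the zone $U'_k$ of this move, on which $\lambda'_k$ is constant.
So move $t_{j+2}$ outputs $(k-1)d+c_j$.

Moves of depth greater than $k$ output at least $kd$.
The least color output infinitely often is therefore $(k-1)d+\liminf_jc_j$.
Finally, $\liminf_jc_j=\liminf_t\pi_t(x^\star_{t+1})$.
\end{proof}

Storing a configuration in full takes about $2h|P|\log d$ bits.
We now remove the factor $h$.
Two configurations are \emph{equivalent} if they have the same zones and, for each $i$, their $i$th registers agree on $U_i$.

\begin{lemma}\label{lem:tracker-size}
On every instruction, equivalent configurations produce the same output and have equivalent successors.
The reachable configurations fall into at most $(2d^2)^{2|P|}$ equivalence classes.
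\end{lemma}

\begin{proof}
Advance two equivalent configurations.
Both results have $U'_1=P$.
If they have the same zone $U'_i$, then their $i$th registers agree on it, because $f(U'_i)\subseteq U_i$.
Then they also have the same zone $U'_{i+1}$.
So the results are equivalent, and they have the same depth $k$ and the same output.
The refreshed registers and the zones beyond $k$ are determined, within $U'_k$, by the restriction of $\alpha'_k$ to $U'_k$.
This proves the first statement.

\smallskip\noindent
\emph{Claim: in a reachable configuration, each index $i<h$ has one of the following two forms.}
\begin{itemize}
\item \emph{Copy:} on $U_{i+1}$, we have $\lambda_i=\lambda_{i+1}$ and $\alpha_i=\alpha_{i+1}$.
\item \emph{Summary $(a,c)$, for constants $a,c\in D$:} on $U_{i+1}$, we have $\lambda_i=a$ and $\alpha_i=\min(c,\lambda_{i+1},\alpha_{i+1})$.
\end{itemize}
Initially, all indices are copies.
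Advancing preserves both forms, because $f(U'_{i+1})\subseteq U_{i+1}$ and all accumulators take the minimum with the same value $\pi(x)$.
Consider a refresh at depth $k$.
The indices $i\ge k$ become copies.
The indices $i<k-1$ are unaffected, by Lemma~\ref{lem:zones}.
It remains to treat $i=k-1$.
Let $p$ be the constant value of $\lambda'_k$ on $U'_k=U''_k$, and note that $\min(\lambda''_k,\alpha''_k)=\alpha'_k$.
\begin{itemize}
\item If $k-1$ was a copy, then on $U''_k$ we have $\lambda''_{k-1}=p$ and $\alpha''_{k-1}=\alpha'_k$.
So it becomes a summary $(p,d-1)$.
\item If $k-1$ was a summary $(a,c)$, then on $U''_k$ we have $\lambda''_{k-1}=a$ and $\alpha''_{k-1}=\min(c,p,\alpha'_k)$.
So it becomes a summary $(a,\min(c,p))$.
\end{itemize}
This proves the claim.

\smallskip
Let $\rho(x)$ be the largest $i$ with $x\in U_i$.
We describe a reachable configuration by
\begin{enumerate}
\item the function $\rho$,
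\item the pair $(\lambda_{\rho(x)}(x),\alpha_{\rho(x)}(x))$ for every $x\in P$, and
\item a valid form, with its constants, for every $i<h$.
\end{enumerate}
Item 1 gives the zones.
Items 2 and 3 give $(\lambda_i(x),\alpha_i(x))$ for all $i\le\rho(x)$, by downward induction on $i$.
So the description determines the equivalence class.

To count the functions $\rho$, let $\rho^-(x)=\max\{\rho(y)\mid y<x\}$, with $\max\emptyset=0$.
Zones are upward closed, so $\rho(x)\ge\rho^-(x)$.
Every element of $U_{i+1}$ is strictly above an element of $U_i$, so $\rho(x)\le\rho^-(x)+1$.
Going through $P$ from the bottom up, one bit per element thus determines $\rho$.
As $h\le|P|$, the number of descriptions is at most
\[
2^{|P|}\cdot d^{2|P|}\cdot(d^2+1)^{h-1}\le(2d^2)^{2|P|}.\qedhere
\]
\end{proof}

From now on, a \emph{tracker state} is the class of a reachable configuration.
We store it by setting register $i$ to $d-1$ outside of $U_i$, which changes no zone.

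\subsection{Procedure to translate LDL into tDPA}

The procedure defines tDPAs $\mc D_s,\mc D_{s-1},\dots,\mc D_0$.
The automaton $\mc D_j$ reads letters from $\Sigma\times2^{Q_j}$.
Together with $a_t$, it is told the values of the lowest $j$ blocks at position $t+1$.
Its colors lie in $\{0,\dots,d_j-1\}$, where
\[
d_j=2\prod_{i>j}(|B_i|+1).
\]

\noindent\textbf{Procedure \textsc{NestedTrackers}.}
\begin{enumerate}
\item Turn the input into a stratified system, using Lemma~\ref{lem:system}.
\item Let $\mc D_s$ have three states. On the first letter $(a,X)$, it moves to a sink of color $0$ if $X\in I_a$, and to a sink of color $1$ otherwise.
\item For $j=s,\dots,1$, define $\mc D_{j-1}$ as follows.
A state is a pair $(\sigma,\tau)$, where $\sigma$ maps $P_j$ to states of $\mc D_j$ and $\tau$ is a state of the tracker for $(P_j,d_j)$.
At the start, $\tau$ and all values of $\sigma$ are initial.
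On a letter $(a,Y)$, let $f=f^j_{a,Y}$ and do the following.
\begin{enumerate}
\item For each $x\in P_j$, take the transition of $\mc D_j$ from $\sigma(f(x))$ on the letter $(a,Y\cup x)$. Let $\sigma'(x)$ be its target and $\pi(x)$ its color.
\item Run the tracker from $\tau$ on the instruction $(f,\pi)$. Let $\tau'$ be its next state and $c$ its output.
\item Move to $(\sigma',\tau')$ with color $c$.
\end{enumerate}
\item Return the reachable part of $\mc D_0$, identifying its alphabet $\Sigma\times\{\emptyset\}$ with $\Sigma$.
Transitions of the other automata are evaluated on demand.
\end{enumerate}
The longest chain in $P_j$ has $|B_j|+1$ elements, so the colors in Step~3 are indeed less than $d_{j-1}$.

\begin{theorem}\label{thm:dpa}
Given a weak alternating automaton with $n$ states or an LDL formula with $n$ steps, \textsc{NestedTrackers} returns an equivalent tDPA with at most $2^{22\cdot2^n}$ states and colors in $\{0,\dots,2^{n+1}-1\}$.
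It runs in time $2^{O(2^n)}\ell^{O(1)}$, where $\ell$ is the input length plus the alphabet size.
\end{theorem}

\begin{proof}
\emph{Language.}
Let $(\sigma_t,\tau_t)_t$ be the run of $\mc D_{j-1}$ on a word $(a_t,Y_{t+1})_{t\ge0}$.
Let $x^\star$ be the greatest thread of the maps $f_t=f^j_{a_t,Y_{t+1}}$.
Since $f_t(x^\star_{t+1})=x^\star_t$, Step 3(a) shows that $(\sigma_t(x^\star_t))_t$ is the run of $\mc D_j$ on $(a_t,Y_{t+1}\cup x^\star_{t+1})_t$.
The colors of this run are $\pi_t(x^\star_{t+1})$.
As $d_j$ is even, Lemma~\ref{lem:tracker-correct} yields
\[
\mc D_{j-1}\text{ accepts }(a_t,Y_{t+1})_t\iff\mc D_j\text{ accepts }(a_t,Y_{t+1}\cup x^\star_{t+1})_t .
\]
Let $T$ be the valuation of $w=a_0a_1\ldots$.
Apply the equivalence for $j=1,\dots,s$ with $Y_t=T_t\cap Q_{j-1}$, so that $Y_t\cup x_t^\star=T_t\cap Q_j$.
We find that $\mc D_0$ accepts $w$ if and only if $\mc D_s$ accepts $(a_t,T_{t+1})_t$, that is, if and only if $T_1\in I_{a_0}$.

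\emph{Size.}
Let $m_j=\sum_{i>j}|B_i|$, so that $0=m_s<\dots<m_0=n$.
Since $b+1\le2^b$, we have $d_j\le2^{m_j+1}$, which gives the bound on the colors.
Let $S_j$ be the logarithm of the number of states of $\mc D_j$.
By Lemma~\ref{lem:tracker-size},
\[
S_{j-1}\le2^{|B_j|}\big(S_j+2+4\log d_j\big)\le2^{|B_j|}\big(S_j+4m_j+6\big).
\]
Dividing by $2^{m_{j-1}}=2^{|B_j|}2^{m_j}$ gives
\[
\frac{S_{j-1}}{2^{m_{j-1}}}\le\frac{S_j}{2^{m_j}}+\frac{4m_j+6}{2^{m_j}}.
\]
The numbers $m_j$ are pairwise distinct, so
\[
\frac{S_0}{2^n}\le\log3+\sum_{m\ge0}\frac{4m+6}{2^m}=\log3+20<22.
\]

\emph{Time.}
A state of $\mc D_0$ consists of $2^n$ states of $\mc D_s$ and, for each $j$, of $2^{|Q_{j-1}|}$ tracker states for $(P_j,d_j)$.
It is stored in $2^{O(n)}$ bits, and a successor is computed with $2^{O(n)}$ elementary operations and table lookups.
A graph search therefore builds the reachable part within the stated time.
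\end{proof}

\section{Translating LDL into COCOA}\label{sec:cocoa}

\subsection{Procedure to translate LDL into COCOA and LDBA}

To obtain the COCOA, run \textsc{NestedTrackers} and apply Fact~\ref{fact:dpa-to-cocoa}.
To obtain an LDBA, use the standard conversion of the tDPA.
It starts in a copy of the tDPA without accepting transitions.
At any time, it may pick an even color $c$ and continue in a copy that keeps only the transitions of color at least $c$, with those of color $c$ accepting.

\begin{theorem}\label{thm:cocoa}
Given a weak alternating automaton with $n$ states or an LDL formula with $n$ steps, the COCOA of its language can be computed in time $2^{O(2^n)}\ell^{O(1)}$, where $\ell$ is the input length plus the alphabet size.
It has at most $2^{n+1}$ levels and at most $2^{2^{n+5}}$ states in total.
An equivalent LDBA with at most $2^{2^{n+5}}$ states can be computed in the same time.
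\end{theorem}

\begin{proof}
By Theorem~\ref{thm:dpa} and Fact~\ref{fact:dpa-to-cocoa}, the COCOA has at most $2^{n+1}$ levels with at most $2^{22\cdot2^n}$ states each.
The LDBA consists of at most $2^n+1\le2^{n+1}$ copies of the tDPA.
As $n+1\le2^n$, both totals are at most $2^{23\cdot2^n}<2^{2^{n+5}}$.
Both conversions take polynomial time.
\end{proof}

For the automata considered in~\cite{EK26}, we have $\ell=2^{O(n)}$, and the time is simply $2^{O(2^n)}$.

\subsection{Lower bounds over small alphabets}

We first record what the classical counting of suffix languages~\cite{CKS81,KV05} gives for our parameter $n$.

\begin{proposition}\label{prop:classical}
For every $n\ge3$, over an alphabet with $2^{n-1}$ letters, there are
\begin{enumerate}
\item[(a)] an LTL formula with $n$ steps and size $O(n)$ whose first COCOA level has at least $2^{2^{n-2}}$ states, and
\item[(b)] a weak alternating automaton with $n$ states whose first COCOA level has $2^{\Omega(2^n/\sqrt n)}$ states.
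\end{enumerate}
The same bounds hold for equivalent deterministic Muller automata.
\end{proposition}

\begin{proof}
Let $k=n-2$, and use the propositions $p_1,\dots,p_k,\#$.
Let $K$ be the language of
\[
\neg\#\LTLU\Big(\neg\#\wedge\mathsf F\#\wedge\bigwedge_{i=1}^k\big(p_i\leftrightarrow(\neg\#\LTLU(\#\wedge p_i))\big)\Big),
\]
and let $L$ be its complement.
The formula has $k+2$ steps.
It says that $\#$ occurs, and that the set of $p_i$ true at its first occurrence has appeared as an earlier letter.

We have $L^1=K$.
Words of $K$ belong to $L^1$ by the empty injection.
In an injection into a word of $L$, all prefixes have a nonempty suffix language with respect to $L$, which is false for every word of $K$.

Prefixes that list different sets of $\#$-free letters have different, nonempty suffix languages with respect to $K$.
The state that a history-deterministic automaton for $K$ reaches on such a prefix under its strategy accepts exactly this suffix language.
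So there are at least $2^{2^k}$ states.
A deterministic automaton for $L$ must separate the same prefixes.
This proves (a).

For (b), replace $\leftrightarrow$ by $\to$.
Now some earlier letter must be a \emph{subset} of the first letter with $\#$.
All temporal subformulas occur positively, so $K$ has a weak alternating automaton with one state for each of them, and dualizing gives one for $L$.
The argument above applies to sets of letters of cardinality $\lfloor k/2\rfloor$ and gives $2^{\binom k{\lfloor k/2\rfloor}}$ states.
\end{proof}

\subsection{Matching lower bound for weak alternating automata}

Fix $k\ge1$, let $M=\{1,\dots,2k\}$, and let $P=2^M$ be ordered by inclusion.
The alphabet consists of all pairs $a=(f_a,E_a)$, where $f_a:P\to P$ is monotone and $E_a\subseteq P$ is upward closed.
The \emph{map} of a finite word $a_0\ldots a_t$ is $f_{a_0}\circ\dots\circ f_{a_t}$.
The \emph{threads} of $w=a_0a_1\ldots$ are those of $f_{a_0},f_{a_1},\ldots$, and $\thr(w)$ is their number.
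Define
\[
L=\{w\mid\text{the greatest thread of $w$ satisfies }x^\star_{t+1}\in E_{a_t}\text{ for infinitely many }t\}.
\]
Membership in $L$ does not depend on finite prefixes, so injections may insert arbitrary words.

The language $L$ has a weak alternating automaton with $2k+2$ states.
Its blocks are $M$ (accepting), $\{q_{\mathsf F}\}$ (rejecting), and $\{q_{\mathsf G}\}$ (accepting), and $q_{\mathsf G}$ is initial.
For $i\in M$, let $\delta(i,a)$ be a positive formula over $M$ whose models are the sets $X$ with $i\in f_a(X)$.
Let $\delta(q_{\mathsf F},a)=q_{\mathsf F}\vee\eta_a$, where $\eta_a$ is a positive formula over $M$ whose set of models is $E_a$.
Let $\delta(q_{\mathsf G},a)=q_{\mathsf G}\wedge q_{\mathsf F}$.
By the proof of Lemma~\ref{lem:system}, the states of $M$ that accept from position $t$ are those in $x^\star_t$.
So the automaton recognizes $L$.

\paragraph*{Tokens.}
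For $0\le j\le k$, let $C_j=\{1,\dots,j\}$ and $\kappa_j(X)=C_{\min(|X|,j)}$.
We use the following letters.
\begin{itemize}
\item For $0\le j\le k$, let $e_{2j}=(\mathrm{id},\{X\mid|X|\ge j\})$ and $e_{2j+1}=(\kappa_j,\emptyset)$.
\item Let $G$ be a family of odd-size subsets of $M$.
Put $g_G(X)=\lceil|X|/2\rceil$ if $X\in G$, and $g_G(X)=\lfloor|X|/2\rfloor$ otherwise.
This function is monotone, since $X\subsetneq Y$ implies $\lceil|X|/2\rceil\le\lfloor|Y|/2\rfloor$.
Let $a_G=(X\mapsto C_{g_G(X)},\emptyset)$.
\item For a chain $\bar X=(X_0\subseteq\dots\subseteq X_k)$ in $P$, let $b_{\bar X}=(Y\mapsto X_{\min(|Y|,k)},\emptyset)$.
\end{itemize}
There are $2^{2^{2k-1}}$ families $G$.
The word $a_Gb_{\bar X}$ is a \emph{matched pair} if $g_G(X_j)=j$ for all $j$.
Its map is then $\kappa_k$.
Every $a_G$ begins some matched pair, as we can choose $|X_j|=2j$ for all $j$.

A \emph{token} is either a letter $e_p$, which has \emph{weight} $p$, or a matched pair, which has weight $2k+1$.

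\begin{lemma}\label{lem:tokens}
An infinite concatenation of tokens belongs to $L$ if and only if the least weight occurring infinitely often is even.
\end{lemma}

\begin{proof}
Drop a prefix, so that every weight that occurs does so infinitely often.
If no odd weight occurs, the greatest thread is constantly $M$, and the word is in $L$.
Otherwise, let $2j+1$ be the least odd weight.
Since $\kappa_i\circ\kappa_{i'}=\kappa_{\min(i,i')}$, Lemma~\ref{lem:threads}(b) shows that the greatest thread equals $C_j$ at all token boundaries.
So the word is in $L$ exactly if some $e_{2i}$ with $i\le j$ occurs.
\end{proof}

\begin{lemma}\label{lem:mismatch}
Let $G\not\subseteq H$ be families of odd-size sets.
There are a chain $\bar X$ and an index $j\in\{1,\dots,k\}$ such that $a_Gb_{\bar X}$ is a matched pair, while the map of $a_Hb_{\bar X}$
\begin{enumerate}
\item[(a)] has only $k$ values, and
\item[(b)] never increases cardinality, and sends sets of size at most $j$ to sets of size at most $j-1$.
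\end{enumerate}
\end{lemma}

\begin{proof}
Take $Z\in G\setminus H$, and write $|Z|=2j-1$.
Choose a chain with $X_j=Z$ and $|X_i|=2i$ for $i\ne j$.
Then $g_G(X_i)=i$ for all $i$.
Moreover, $g_H(X_i)=i$ for $i\ne j$, and $g_H(X_j)=j-1$.
The map of $a_Hb_{\bar X}$ sends $Y$ to $C_{g_H(X_i)}$, where $i=\min(|Y|,k)$.
Both properties follow.
\end{proof}

The next lemma relates the COCOA levels of $L$ to the number of threads.

\begin{lemma}\label{lem:levels}
\begin{enumerate}
\item[(a)] Every infinite concatenation of matched pairs belongs to $L^{2k+1}$.
\item[(b)] For every $r\ge0$, each word $w\in L^{2r}$ satisfies $\thr(w)>r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $p\le2k+1$, let $K_p$ be the set of infinite concatenations of tokens of weight at least $p$.
We show $K_p\subseteq L^p$ by induction; the case $p=0$ is trivial.
Let $w\in K_p\subseteq K_{p-1}\subseteq L^{p-1}$, and let $J$ be infinite.
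At a position of $J$ that is a token boundary, insert $e_p$.
At a position of $J$ in the middle of a matched pair $a_Gb_{\bar X}$, insert $b_{\bar X}e_pa_G$.
The result lies in $K_p\subseteq L^{p-1}$ and has infinitely many tokens of weight $p$.
By Lemma~\ref{lem:tokens}, it is in $L$ if and only if $p$ is even.
Hence $w\in L^p$.

\smallskip
(b) \emph{Claim: for every word $w$ there is an infinite $J$ such that every injection $w'$ into $w$ at $J$ satisfies $\thr(w')\le\thr(w)$. If $w\in L$ and $w'\notin L$, the inequality is strict.}

Let $w=a_0a_1\ldots$ have the greatest thread $x^\star$.
By Lemma~\ref{lem:threads}(a), we can choose $t_1<u_1<t_2<u_2<\ldots$ such that the image $V_i$ of the map of $a_{t_i+1}\ldots a_{u_i}$ is the set of thread values of $w$ at position $t_i+1$.
In particular, $|V_i|\le\thr(w)$.
If $w\in L$, we choose the positions $t_i$ so that also $x^\star_{t_i+1}\in E_{a_{t_i}}$.
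Let $J=\{t_1,t_2,\ldots\}$.

An injection $w'$ at $J$ leaves each factor $a_{t_i}\ldots a_{u_i}$ intact.
Let $t'_i$ be the position where this factor starts in $w'$.
At position $t'_i+1$, all threads of $w'$ take values in $V_i$.
For large $i$, these values are pairwise distinct by Lemma~\ref{lem:threads}(c).
So $\thr(w')\le\thr(w)$.

Suppose that equality holds and that $w\in L$.
For large $i$, the threads of $w'$ then take all values of $V_i$ at position $t'_i+1$, including $x^\star_{t_i+1}$.
As $E_{a_{t_i}}$ is upward closed, it contains the value of the greatest thread of $w'$ at that position.
Thus $w'\in L$, which proves the claim.

We prove (b) by induction on $r$.
Every word has a thread, which settles $r=0$.
Let $r\ge1$ and $w\in L^{2r}$.
Use the set $J$ from the claim in the definition of $L^{2r}$.
This gives $w'\in L^{2r-1}\cap L$ with $\thr(w')\le\thr(w)$.
Doing the same for $w'$ and $L^{2r-1}$ gives $w''\in L^{2r-2}\setminus L$ with $\thr(w'')<\thr(w')$.
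By induction $\thr(w'')\ge r$, so $\thr(w)>r$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $n\ge4$ there is a weak alternating automaton with $n$ states, over an alphabet of doubly exponential size, such that
\begin{enumerate}
\item[(a)] some level of the COCOA of its language has at least $2^{2^{n-4}}$ states, and
\item[(b)] every equivalent deterministic Muller automaton has at least $2^{2^{n-4}}$ states.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the automaton for $L$ with $k=\lfloor n/2\rfloor-1$, and add an unused state if $n$ is odd.
There are $2^{2^{2k-1}}\ge2^{2^{n-4}}$ families $G$.
In both parts, we find a state from which the letters $a_G$ lead to pairwise distinct states.

\smallskip
(a) By Lemma~\ref{lem:levels}(a), the level $\mc A^{2k+1}$ exists.
Write $q\cdot v$ for the state reached from $q$ on $v$ using only accepting transitions.
By Fact~\ref{fact:canonical}, this is a partial function.
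Let $W$ be the set of matched pairs.
Call $q$ \emph{total} if $q\cdot v$ is defined for all $v\in W^*$.

Some state is total.
Suppose not, and start with the empty word $v$.
As long as $q\cdot v$ is defined for some $q$, append to $v$ a word of $W^*$ that is undefined from $q\cdot v$.
Each round reduces the number of states from which $v$ is defined.
We end with a word $v\in W^+$ that is undefined from all states.
Then $\mc A^{2k+1}$ rejects $v^\omega$, contradicting Lemma~\ref{lem:levels}(a).

The set of total states is closed under the action of $W$.
Choose $q$ in a bottom strongly connected component (SCC) of the graph that $W$ induces on this set.
Then $q\cdot a_G$ is defined for all $G$.
Suppose that $q\cdot a_G=q\cdot a_H$ with $G\ne H$, say $G\not\subseteq H$.
Take $\bar X$ from Lemma~\ref{lem:mismatch}.
There is $v\in W^*$ with $q\cdot a_Gb_{\bar X}v=q$, and then also $q\cdot a_Hb_{\bar X}v=q$.
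Let $u$ be a word on which $q$ is reachable.
Then
\[
w=u(a_Hb_{\bar X}v)^\omega\in L^{2k+1}\subseteq L^{2k}.
\]
By Lemma~\ref{lem:mismatch}(a), the threads of $w$ take at most $k$ values at infinitely many positions.
So $\thr(w)\le k$ by Lemma~\ref{lem:threads}(c).
This contradicts Lemma~\ref{lem:levels}(b).

\smallskip
(b) Let $R_{-1}$ be the set of reachable states of a deterministic Muller automaton for $L$.
For $p=0,\dots,2k+1$, the set $R_{p-1}$ is closed under tokens of weight at least $p$.
Let $R_p\subseteq R_{p-1}$ be a bottom SCC of the graph that these tokens induce on it.
Choose $q\in R_{2k+1}$, and let $u$ lead to $q$.

Suppose that $a_G$ and $a_H$ lead from $q$ to the same state, where $G\not\subseteq H$.
Take $\bar X$ and $j$ from Lemma~\ref{lem:mismatch}.
Since $q\in R_{2j}$, for every token $z$ of weight at least $2j$ there is a concatenation $v_z$ of such tokens for which $zv_z$ loops on $q$.
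Let $y$ be the concatenation of all these loops.
For $z=a_Gb_{\bar X}$, let $y'=a_Hb_{\bar X}v_z$.
Then $y'$ loops on $q$, and all its transitions occur in the loop $y$.
For the first transition, this holds because $a_H$ begins some matched pair.
The others are shared with the loop $zv_z$.
So the automaton gives the same verdict on $uy^\omega$ and $u(y'y)^\omega$.

By Lemma~\ref{lem:tokens}, $uy^\omega\in L$.
Now cut $(y'y)^\omega$ into tokens and copies of $a_Hb_{\bar X}$, and consider its greatest thread at the cuts.
None of the maps of these pieces increases cardinality, so a bound on the size at one cut holds at all earlier cuts.
The letter $e_{2j+1}$ occurs infinitely often, so the size is at most $j$ at all cuts.
The factor $a_Hb_{\bar X}$ occurs infinitely often, so by Lemma~\ref{lem:mismatch}(b) the size is at most $j-1$ at all cuts.
The only letters $a$ in this word with $E_a\ne\emptyset$ are the $e_{2i}$ with $i\ge j$.
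Hence $u(y'y)^\omega\notin L$, a contradiction.
\end{proof}

\section{Related Works}\label{sec:related}

The standard way to determinize a weak alternating automaton is to remove alternation first~\cite{MH84} and then to apply a Safra-style construction~\cite{Safra88,Pit07}.
The first stage accounts for the base $3$ in the bound $2^{O(n3^n)}$, and the second for the factor $n$.
Theorem~\ref{thm:dpa} removes both losses.

For LTL, Esparza, K\v ret\'insk\'y, and Sickert~\cite{EKS20} avoid these stages by decomposing the formula, and obtain $2^{2^{O(|\varphi|)}}$ states.
Kupferman and Rosenberg~\cite{KR11} prove a lower bound of $2^{2^{\Omega(|\varphi|)}}$.
The upper bound closest to ours is due to Sickert and Esparza~\cite{SE20}.
They consider weak alternating automata in which every path switches at most once between accepting and rejecting states.
For a single initial state, they obtain deterministic automata with at most $2^{2^{n+2}}$ states.
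We reach a bound of the same form for any number of switches.
The automata of Theorem~\ref{thm:lower} have two switches.

Several of our ingredients are known.
The right-to-left determinism of alternating automata goes back to Chandra, Kozen, and Stockmeyer~\cite{CKS81}.
Preugschat and Wilke~\cite{PW17} turn weak alternating automata into backward deterministic $\omega$-automata.
Li, Schewe, and Vardi~\cite{LSV23} turn them into unambiguous B\"uchi automata.
Keeping one copy of an automaton for each possible value of a look-ahead, as our maps $\sigma$ do, is a standard device.
Nested breakpoints whose position determines the reported color come from~\cite{Safra88,Pit07}.
What we add is the definition of zones through the order on $P$, and the encoding of all $h$ registers in $O(\log d)$ bits per element.

In the lower bound, taking all possible transition maps as letters follows the full-automata technique of Yan~\cite{Yan08}.
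The functions $g_G$ are the standard large family of rank functions on the Boolean lattice; see Kahn and Lawrenz~\cite{KL99}.
Arguments about deterministic accepting components, as in Theorem~\ref{thm:lower}(a), are familiar from~\cite{KS15,AK22}.

\paragraph*{Comparison with the work of Ehlers and Khalimov~\cite{EK26}}

\noindent\textbf{Input.}
Both procedures accept weak alternating automata and LDL formulas.
For formulas, our state bound depends only on the number of steps.

\smallskip\noindent\textbf{Output.}
The COCOA is canonical, so both procedures return the same chain.
The DPAs and LDBAs differ in general.

\smallskip\noindent\textbf{Method.}
Their construction is guided by natural colors and builds the levels one by one, without a parity automaton.
A state at level $i$ stores $i$ sets of vertices of graphs with up to $3^n$ vertices.
Bounding $i$ by $O(3^n)$ gives the estimate $2^{O(9^n)}$ quoted in the introduction.
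Our construction is guided by the blocks of the input and does pass through a parity automaton.
By Theorem~\ref{thm:lower} and Proposition~\ref{prop:classical}(a), the worst-case size of this intermediate automaton, over all alphabets, is polynomial in the worst-case size of the COCOA.

\section{Conclusion}\label{sec:conclusion}

We have shown that weak alternating automata with $n$ states and LDL formulas with $n$ steps have COCOA and DPAs with $2^{O(2^n)}$ states.
The bound is tight for formulas, and for automata over unrestricted alphabets.

Three questions remain.
First, for weak alternating automata with $2^{O(n)}$ letters, the worst case lies between $2^{\Omega(2^n/\sqrt n)}$ and $2^{O(2^n)}$, and we do not know where.
Second, our lower bounds do not apply to LDBAs, which may be smaller.
Third, we have not tried to optimize the constant $22$ or to implement the procedure.
Since successors are computed locally from a state, the DPA can be explored on the fly, and it would be useful to know how much of it is reachable for typical specifications.

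\end{document}
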